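# Voltage regulation in ideal buck–boost converters feeding an unknown, noncritical constant power load: attaining the largest possible domain of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buck–boost converters in dc power systems often supply tightly regulated electronics, which act as a constant power load (CPL) and can make the output voltage collapse. This paper determines exactly which states can be brought to the operating point with a duty ratio in $[0,1]$. It also gives one controller that brings all of them there without knowing the load. The setting is the lossless average model, with both states measured and the circuit parameters known. The result holds for every load power except one critical value, at which no controller is stabilizing. The controller is a switching law with a first-order power estimator, initialized from the measured state. For loads in a compact set that excludes the critical value, and a large enough estimator gain, it survives every load step from steady state that any controller can survive. No continuous controller attains the whole set of recoverable states, but a locally Lipschitz version attains any compact part of it. For loads below the critical value, the result remains exact under current and undervoltage limits.

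## I. Introduction

Vehicles, renewable sources and dc microgrids use the buck–boost converter to hold a voltage that may lie above or below that of the source. When the load is another regulated converter, its current rises as the voltage falls [2]. A large disturbance can then discharge the capacitor before the inductor current has time to grow.

Adaptive passivity-based controllers for this problem were proposed in [3], [4], and for the buck and boost topologies in [5]. The design of Soriano-Rangel, He, Mancilla-David and Ortega [1] is the starting point of this paper. For a known load it proves convergence from a sufficiently small sublevel set of a Lyapunov function, and for an unknown load it proves local asymptotic stability. The bounds on the duty ratio do not enter its analysis. The recent voltage-feedback designs [6], [7] dispense with the current sensor. For the buck–boost converter, however, they require a load with positive incremental conductance, which excludes a pure CPL.

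A second line of work builds switching laws in the state plane [9]. Onwuchekwa [8] gives sufficient conditions for first-order switching surfaces in the three basic converters with a CPL, and circular surfaces are used for a buck stage in [10]. To the author's knowledge, neither line identifies the largest achievable domain of attraction of the buck–boost converter with a CPL, or attains it when the load is unknown.

For the lossless model with measured state and known circuit parameters, the contributions are:

- The exact set $\mathcal R_P$ of recoverable states for every load $P$ other than a critical power $P_c$, and a proof that stabilization is impossible at $P_c$.
- One adaptive switching controller whose domain of attraction is $\mathcal R_P$ for all $P\ne P_c$, with no prior bound on $P$ and any estimator gain.
- Recovery from every survivable load step from steady state, for compact sets of noncritical loads and a large estimator gain.
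- A continuous version for compact subsets of $\mathcal R_P$, and an exact version with current and voltage limits for $P<P_c$.

Several tools are borrowed. The immersion and invariance (I&I) estimator [12] is the one in [1]. The function $H$ in the proofs is the known flat output of the converter [13]. Bounding admissible sets by extremal trajectories is classical [11], as is smoothing a relay with a boundary layer [14]. The design rests on the observation that, although $\mathcal R_P$ depends on $P$, the switching rule that keeps the state inside it can be chosen independently of $P$.

Section II states the problem and Section III the results. Section IV evaluates the load limits for the converters of [1], and Section V concludes. The proofs are in the Appendix.

## II. System model and control problem formulation

### A. Model of the buck–boost converter with a CPL

In continuous conduction, the inductor current $i$ and the output voltage $v$ satisfy

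$$
L\frac{di}{dt}=uE-(1-u)v,\qquad C\frac{dv}{dt}=(1-u)i-\frac Pv. \tag{1}
$$

Here $L,C,E,P>0$ and $u\in[0,1]$ is the duty ratio. A reference $v_\star>0$ determines the operating point

$$
i_\star=P\Big(\frac1{v_\star}+\frac1E\Big),\qquad u_\star=\frac{v_\star}{E+v_\star}. \tag{2}
$$

The *critical voltage* of the load and the *critical power* of the reference are

$$
v_c=\Big(\frac{LP^2}{CE}\Big)^{1/3},\qquad P_c=\sqrt{\frac{CEv_\star^3}{L}}. \tag{3}
$$

Thus $P<P_c$ if and only if $v_\star>v_c$.

### B. Control problem formulation

The assumptions are those of [1].

**Assumption 1.** $L$, $C$ and $E$ are known. The constant $P>0$ is unknown.

**Assumption 2.** Both $i$ and $v$ are measured.

A state is called *recoverable* if some measurable $u(t)\in[0,1]$, possibly chosen with knowledge of $P$, makes the solution converge to $(i_\star,v_\star)$. The problem is to find a controller, independent of $P$, such that:

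- the operating point is locally exponentially stable;
- from every recoverable state in $\mathbb R^2_{>0}$, the solution remains in $\mathbb R^2_{>0}$ and converges to the operating point, with $u(t)\in[0,1]$.

## III. Proposed control scheme

The design has two steps. First, the states that no controller can save are identified. Then an adaptive law is built that saves all the others.

### A. The recoverable set

For $v\ge v_c$ define

$$
\Phi_P(v)=\frac PE+\frac{CE}{2LP}\,(3v_c^2-v^2). \tag{4}
$$

Continue this function to $0<v<v_c$ by solving

$$
L\Big(\Phi_P-\frac Pv\Big)\frac{d\Phi_P}{dv}=-Cv. \tag{5}
$$

The two arcs are the trajectories with $u=1$ and with $u=0$ that end at the point $(P/v_c+P/E,\ v_c)$. Let

$$
\mathcal R_P=\{(i,v)\in\mathbb R^2_{>0}\mid i>\Phi_P(v)\}. \tag{6}
$$

**Proposition 1.** The function $\Phi_P$ is well defined and $C^1$ on $(0,\infty)$. It is strictly decreasing in $v$ and strictly increasing in $P$. Consider (1) on $v>0$, with any measurable $u(t)\in[0,1]$.

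(a) If $i\le\Phi_P(v)$ initially, this inequality persists. If it is initially strict, $v$ tends to zero in finite time.

(b) If $P\ne P_c$, the operating point lies in the open set $\mathcal R_P$, and no state of $\mathbb R^2_{>0}\setminus\mathcal R_P$ is recoverable.

(c) If $P=P_c$, no controller makes the operating point stable.

*Proof:* See Appendix B.

### B. Adaptive switching controller

The I&I estimator of [1] is

$$
\hat P=P_I-\tfrac12\gamma Cv^2,\qquad \dot P_I=\gamma\big[(1-u)iv-\hat P\big],\qquad\gamma>0. \tag{7}
$$

By (1), it satisfies $\dot{\hat P}=\gamma(P-\hat P)$ for every input. Fix a gain $0<k\le\min\{1,E/v_\star\}$, and define a safety current and a reference current:

$$
I_s=(E+v)\sqrt{\frac{Cv}{LE}},\qquad
I_r=\frac{\hat P}{v}+\frac{\hat P}{E}\Big(\frac v{v_\star}\Big)^{\alpha},\qquad
\alpha=k\,\frac{\hat P^2-P_c^2}{\hat P^2+P_c^2}. \tag{8}
$$

Let $\Theta(r)$ be $\{0\}$, $[0,1]$ or $\{1\}$ according as $r<0$, $r=0$ or $r>0$. The control law is

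$$
u=(1-\theta)u_s+\theta u_o,\qquad \theta\in\Theta(i-I_r),\quad u_s\in\Theta(I_s-i),\quad u_o\in\Theta(\hat P-P_c). \tag{9}
$$

For $\hat P<P_c$ this is a current-mode law: the switch is on for $i<\min\{I_s,I_r\}$ and off above that value. For $\hat P>P_c$, the switch is off for $I_s<i<I_r$ and on outside that band. Implementing the law requires neither $\Phi_P$ nor a change of time scale.

The closed loop is a differential inclusion in $(i,v,\hat P)\in\mathbb R^3_{>0}$. Every statement below applies to all of its maximal solutions, including the sliding ones.

**Proposition 2 (main result).** Consider (1) with the controller (7)–(9). Let $P\neq P_c$, and let $\gamma>0$ be arbitrary.

(a) The equilibrium $(i_\star,v_\star,P)$ is locally exponentially stable.

(b) A solution with $(i(0),v(0))\in\mathcal R_P$ either reaches the curve $i=\Phi_P(v)$ in finite time, or remains in $\mathcal R_P$ for all $t\ge0$ and converges to the equilibrium.

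(c) If $\hat P(0)\ge P$, the second alternative holds.

(d) With the initialization

$$
\hat P(0)=\max\Big\{i(0)v(0),\ \sqrt{CEv(0)^3/L}\Big\}, \tag{10}
$$

which uses no information about $P$, the solution converges to the equilibrium if and only if $(i(0),v(0))\in\mathcal R_P$.

*Proof:* See Appendix C.

Propositions 1 and 2 show that $\mathcal R_P$ is exactly the set of recoverable states in $\mathbb R^2_{>0}$. No controller has a larger domain of attraction there, even one that knows $P$. The estimate (10) can be far above $P$ and cause a large transient. By (c), any known upper bound on $P$ may be used instead.

**Remark 1.** The certificate of [1] carries an implicit restriction on the load. Its energy function $H_d$ solves
$$-v\,\partial_iH_d+(2Li/C)\,\partial_vH_d=P-Ei+PE/v.$$
Differentiate this equation along $w=(-v,2Li/C)$ at the operating point, where $\nabla H_d=0$. The result is
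$$w^\top\nabla^2H_d\,w=Ev_\star-2LPEi_\star/(Cv_\star^2).$$
The Hessian can therefore be positive definite only if $P<P_c\sqrt{v_\star/(2E+2v_\star)}$. The experiments in [1] respect this bound, and Proposition 2 does not need it.

### C. Load steps

Immediately after a load increase the estimate is too low, so Proposition 2(c) does not apply. A finite estimator gain still reaches the physical limit.

**Proposition 3.** Consider (1), (7)–(9), and let $\Pi\subset(0,\infty)\setminus\{P_c\}$ be compact.

(a) There is $\gamma_0$ such that the following holds for all $\gamma\ge\gamma_0$ and $P_0,P\in\Pi$. Let the closed loop rest at the equilibrium $(i_0,v_\star,P_0)$ of the load $P_0$, and let the load step to $P$. Then it converges to the new equilibrium if and only if $(i_0,v_\star)\in\mathcal R_P$.

(b) Let $\mathcal K$ be a compact set of data $(i(0),v(0),\hat P(0),P)$ with $P\in\Pi$, $(i(0),v(0))\in\mathcal R_P$ and $\hat P(0)>0$. For all sufficiently large $\gamma$, every solution with data in $\mathcal K$ converges to its equilibrium.

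*Proof:* See Appendix D.

Suppose $P_0<P_c$. Since $\Phi_P(v_\star)$ increases with $P$, the survivable steps are exactly those with $P<P_{\max}$. By (4), $P_{\max}$ is the unique root in $(P_0,P_c)$ of

$$
\frac12Cv_\star^2+\frac{LPi_0}{E}=\frac32C\Big(\frac{LP^2}{CE}\Big)^{2/3}+\frac{LP^2}{E^2}. \tag{11}
$$

### D. Continuous duty ratio

Let $I_b=E\sqrt{C/L}$ and $h(r)=\min\{1,\max\{0,r\}\}$. For $\varepsilon>0$, a locally Lipschitz version of (9) is $u=(1-\theta)u_s+\theta u_o$, with

$$
u_s=h\Big(\frac{I_s-i}{\varepsilon I_b}\Big),\qquad
u_o=h\Big(\frac{\hat P-P_c}{\varepsilon EI_b}\Big),\qquad
\theta=h\Big(|u_s-u_\star|+\frac{i-I_r}{\varepsilon I_b}\Big). \tag{12}
$$

**Proposition 4.**

(a) Fix $\gamma>0$. Let $\mathcal K$ be a compact set of data $(i(0),v(0),\hat P(0),P)$, with $P\ne P_c$, from which all solutions under (9) converge to their equilibria. For all sufficiently small $\varepsilon$, these equilibria are locally exponentially stable under (12). Moreover, the solutions under (12) with data in $\mathcal K$ stay in $\mathbb R^3_{>0}$ and converge to them. In particular, (10) and (12) attain any given compact subset of $\mathcal R_P$.

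(b) Consider any finite-dimensional controller

$$\dot\chi=f(i,v,\chi),\qquad u=\kappa(i,v,\chi)\in[0,1],\qquad \chi(0)=\chi_0(i(0),v(0)).$$

Suppose $f,\kappa,\chi_0$ are continuous for all $(i,v)\in\mathbb R^2_{>0}$ and all $\chi$; they may depend on $P$. Then some solutions that start in $\mathcal R_P$ leave it.

*Proof:* See Appendix E.

### E. Current and undervoltage limits

Let $P<P_c$, $I_M>i_\star$ and $0<V_m<v_\star$. The state must now remain in

$$\mathcal X=\{0<i\le I_M,\ v\ge V_m\}.$$

Let $v_0$ be the smallest $v\ge\max\{v_c,V_m\}$ such that $P/v+P/E\le I_M$. If $v_0=v_c$, set $\Phi_P^\circ=\Phi_P$. Otherwise set

$$
\Phi^\circ_P(v)=\frac P{v_0}+\frac PE+\frac{CE}{2LP}(v_0^2-v^2).
$$

**Proposition 5.** Under these conditions, use (7) and (8) with $P\le\hat P(0)\le P_c$, for example $\hat P(0)=P_c$, and apply

$$
u\in\Theta\big(\min\{I_s,I_r,I_M\}-i\big)\cdot\Theta(v-V_m). \tag{13}
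$$

The equilibrium is locally exponentially stable. Every solution starting in $\mathcal X\cap\{i>\Phi_P^\circ(v)\}$ remains in this set and converges to the equilibrium. From the rest of $\mathcal X$, no control achieves convergence while remaining in $\mathcal X$.

*Proof:* See Appendix F.

## IV. Numerical examples

Table I evaluates (3) and (11) for the converters of [1], with $E=15$ V. The entries are rounded values of these formulas for the ideal model, without current or voltage limits. No simulations or experiments are reported.

**Table I. Critical power and supremum of the survivable load steps.**

| Case | $L$ (mH) | $C$ (µF) | $v_\star$ (V) | $P_0$ (W) | $P_c$ (W) | $P_{\max}$ (W) |
|---|---|---|---|---|---|---|
| Prototype, boost mode | 0.2168 | 1380 | 25 | 20 | 1221 | 398 |
| Prototype, buck mode | 0.2168 | 1380 | 12 | 6 | 406 | 151 |
| Low-ripple design | 5.859 | 480 | 25 | 30 | 139 | 56.8 |

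In the last case, doubling the load from 30 W to 60 W collapses the voltage under every controller. A step to 56 W is survived by (7)–(9) once $\gamma$ is large enough.

## V. Conclusions

The largest domain of attraction of the ideal buck–boost converter with a CPL has been determined for every noncritical load. A single switching law with a first-order estimator attains it without knowing the load. Continuous laws can attain every compact part of this domain, but never all of it. The results assume measured states and known $L$, $C$ and $E$. Parasitic losses, measurement noise and a finite switching frequency are not covered.

## References

[1] C. A. Soriano-Rangel, W. He, F. Mancilla-David, and R. Ortega, "Voltage regulation in buck–boost converters feeding an unknown constant power load: an adaptive passivity-based control," arXiv:1909.04438, 2019.

[2] A. Emadi, A. Khaligh, C. H. Rivetta, and G. A. Williamson, "Constant power loads and negative impedance instability in automotive systems," *IEEE Trans. Veh. Technol.*, vol. 55, no. 4, 2006.

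[3] W. He, R. Ortega, J. E. Machado, and S. Li, "An adaptive passivity-based controller of a buck-boost converter with a constant power load," arXiv:1712.07792, 2017.

[4] W. He, C. A. Soriano-Rangel, R. Ortega, A. Astolfi, F. Mancilla-David, and S. Li, "Energy shaping control for buck–boost converters with unknown constant power load," *Control Eng. Pract.*, vol. 74, 2018.

[5] W. He and R. Ortega, "Design and implementation of adaptive energy shaping control for DC–DC converters with constant power loads," *IEEE Trans. Ind. Informat.*, vol. 16, 2020.

[6] R. Cisneros, L. Fang, W. He, and R. Ortega, "A new partial state-feedback IDA-PBC for two-dimensional nonlinear systems: application to power converters with experimental results," arXiv:2510.01425, 2025.

[7] W. He, X. Liu, and S. Zhang, "Practical consideration of power shaping control for DC-DC converters with a class of nonlinear load," arXiv:2612.17872, 2026.

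[8] C. N. Onwuchekwa, *Analysis and Control of Power Converters with Instantaneous Constant-Power Loads*, Ph.D. dissertation, Univ. of Texas at Austin, 2011.

[9] W. W. Burns and T. G. Wilson, "State trajectories used to observe and control DC-to-DC converters," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 12, 1976.

[10] M. Anun, M. Ordonez, I. G. Zurbriggen, and G. G. Oggier, "Circular switching surface technique: high-performance constant power load stabilization for electric vehicle systems," *IEEE Trans. Power Electron.*, vol. 30, 2015.

[11] J. A. De Doná and J. Lévine, "On barriers in state and input constrained nonlinear systems," *SIAM J. Control Optim.*, vol. 51, 2013.

[12] A. Astolfi, D. Karagiannis, and R. Ortega, *Nonlinear and Adaptive Control with Applications*. Springer, 2008.

[13] H. Sira-Ramírez and R. Silva-Ortigoza, *Control Design Techniques in Power Electronics Devices*. Springer, 2006.

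[14] J.-J. Slotine and S. S. Sastry, "Tracking control of non-linear systems using sliding surfaces, with application to robot manipulators," *Int. J. Control*, vol. 38, 1983.

[15] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

## Appendix

### A. Notation and standard facts

Set $x=i/I_b$, $y=v/E$, $p=P/(EI_b)$ and $\hat p=\hat P/(EI_b)$. Measure time in units of $\sqrt{LC}$ and rescale $\gamma$ accordingly. Then

$$
\dot x=u-(1-u)y,\qquad \dot y=(1-u)x-\frac py,\qquad \dot{\hat p}=\gamma(p-\hat p), \tag{14}
$$

with $y_c=p^{2/3}$ and $p_c=y_\star^{3/2}$. The normalized $\Phi_P$ is denoted $\phi$, or $\phi_p$. The equilibrium current, $I_s$ and $I_r$ become

$$
x_e(y)=p+\frac py,\qquad \beta(y)=(1+y)\sqrt y,\qquad \psi(y,\hat p)=\frac{\hat p}y+z,\qquad z=\hat p\Big(\frac y{y_\star}\Big)^{\alpha}.
$$

The function $\beta-x_e$ has the sign of $y-y_c$. Put

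$$
\sigma=x-x_e(y),\qquad B=x-\phi(y),\qquad s=x-\psi(y,\hat p).
$$

The functions $H=\frac12[x^2+(1+y)^2]$, $S=px+\frac12y^2$ and $W=\frac12(x^2+y^2)$ satisfy

$$
\dot H=\sigma,\qquad \dot S=(1-u)y\sigma,\qquad \dot W=ux-p. \tag{15}
$$

Differential relations involving $u$ hold almost everywhere.

Under (9) or (13), the closed loop is an inclusion $\dot\xi\in\mathcal F(\xi)$ on an open set. The map $\mathcal F$ is upper semicontinuous, with nonempty compact convex values. The following standard properties are used [15, §§7, 8, 12].

- **(F1)** Solutions exist from every point. A maximal solution that stays in a compact subset of the state space is defined for all $t\ge0$.
- **(F2)** The $\omega$-limit set of such a solution is nonempty and compact. Through each of its points passes a solution, defined on $\mathbb R$, that remains in it.
- **(F3)** Let $f_n$ be continuous, locally uniformly bounded vector fields. Suppose that all limit points of $f_n(\xi_n)$ lie in $\mathcal F(\xi)$ whenever $\xi_n\to\xi$. Then any sequence of maximal solutions of $\dot\xi=f_n(\xi)$ with convergent initial values has a subsequence that converges to a maximal solution of the inclusion. The convergence is uniform on compact subintervals of the domain of the limit.

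### B. Proof of Proposition 1

*The boundary curve.* For $y\ge y_c$, (4) gives $\phi'=-y/p$ and $\phi(y_c)=x_e(y_c)=\beta(y_c)$. Since $(x_e-\phi)'=(y^3-p^2)/(py^2)$, it follows that $\phi<x_e$ for $y>y_c$.

For $y\le y_c$, put $\zeta=\phi-p/y$. Equation (5) reads $\phi'=-y/\zeta$, so that

$$\zeta'=\frac p{y^2}-\frac y\zeta,\qquad \zeta(y_c)=p.$$

While $\zeta>0$,

$$
(\zeta-p)'=\frac{y}{p\zeta}(\zeta-p)+\frac{p^2-y^3}{py^2}.
$$

The last term is positive for $y<y_c$. Variation of constants therefore gives $\zeta<p$ to the left of $y_c$. The function $\zeta-y^3/p$ vanishes at $y_c$ and has derivative $-3y^2/p<0$ at each of its zeros. It is therefore positive to the left of $y_c$.

These two bounds show that the solution extends to $(0,y_c]$, and that

$$p/y<\phi(y)<x_e(y)\qquad\text{for }y<y_c.$$

The one-sided derivatives agree at $y_c$, so $\phi$ is $C^1$ and strictly decreasing. By continuous dependence on parameters, it is jointly continuous in $(y,p)$.

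*Monotonicity in the load.* Let $q>p$. At $y=q^{2/3}$,

$$\phi_q=q(1+1/y)>x_e\ge\phi_p.$$

To the right of this point, $(\phi_q-\phi_p)'=y/p-y/q>0$. Suppose that $\phi_q-\phi_p$ has a zero to the left, and take the largest one. The derivative of $\phi_q-\phi_p$ is nonnegative there. However, writing $x$ for the common value, we have $x>q/y$ and

$$
\phi_p'\ge-\frac{y}{x-p/y}>-\frac y{x-q/y}=\phi_q'.
$$

The first inequality is an equality if $y\le y_c$. If $y>y_c$, it follows from $x-p/y\le p$. This contradiction proves $\phi_q>\phi_p$.

*Collapse.* Differentiating $B$ along (14) gives

$$
\dot B=\begin{cases}(1-u)\,y\sigma/p, & y\ge y_c,\\[2pt] (1-u)\,yB/\zeta-u\,(p/\zeta-1), & y\le y_c.\end{cases} \tag{16}
$$

Since $\sigma\le B$ and $\zeta\le p$, both cases yield $\dot B\le(1-u)|\phi'|B$. By Gronwall's inequality, $B(0)\le0$ implies $B(t)\le B(0)$.

If $B(0)<0$, then $\dot H=\sigma\le B(0)<0$. As $H$ is nonnegative, the solution has a finite lifetime. As $H$ is decreasing, the solution is bounded, so it can end only with $y\to0$. This proves (a).

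At the operating point, $B=x_e(y_\star)-\phi(y_\star)$. This is positive if $p\ne p_c$, which gives (b). It is zero if $p=p_c$, so arbitrarily close states collapse under every input. This gives (c). ∎

### C. Proof of Proposition 2

**Step 1: the reference curve.** In this step $\hat p=p$. Let $J=[y_\star,\infty)$ if $p<p_c$, and $J=(0,y_\star]$ if $p>p_c$. Then $z\le p$ exactly on $J$, with equality only at $y_\star$. Put

$$m=-\partial_y\psi=\frac p{y^2}-\frac{\alpha z}y.$$

On the curve $s=0$, the values of $\dot s$ for $u=1$ and for $u=0$ are, respectively,

$$
A=1-mp/y,\qquad D=-y+mz.
$$

We claim that, for all $y\in J$,

$$
A>0>D\ \text{ if }p<p_c,\qquad A<0<D\ \text{ if }p>p_c. \tag{17}
$$

Let $m_\star=m(y_\star)=p(1-\alpha y_\star)/y_\star^2$. The bound on $k$ gives $|\alpha|<1$ and $p^2|\alpha|y_\star<|p^2-p_c^2|$. Hence

$$y_\star^2\,(pm_\star-y_\star)=p^2-p_c^2-p^2\alpha y_\star$$

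has the sign of $p-p_c$.

- If $p<p_c$, then $\alpha<0$ and $0<m\le m_\star$ on $J$. Thus $mz\le mp<y_\star\le y$.
- If $p>p_c$, then $m\ge p(1-\alpha y)/y^2\ge m_\star$ and $z\ge py/y_\star$ on $J$. Thus $mp>y_\star\ge y$ and $mz>y$.

This proves (17). Note also that, along the curve,

$$\frac{dH}{dy}=1+y-m\psi=A-D.$$

**Step 2: the reference curve lies above the boundary.** We show that

$$
\psi(y,\hat p)>\phi_p(y)\qquad\text{for all }y>0\text{ and }\hat p\ge p. \tag{18}
$$

First let $\hat p=p$. Outside $J$ we have $\psi>x_e\ge\phi$. At $y_\star$ we have $\psi=x_e>\phi$.

If $p<p_c$, then $(\psi-\phi)'=yA/p>0$ on $J$, so the inequality extends to $J$. If $p>p_c$, any zero of $\psi-\phi$ in $J$ has $\zeta=z$, and hence $(\psi-\phi)'=-D/z<0$. This is impossible at the largest such zero, so there is none.

Now let $\hat p>p$. Applying the case just proved to the load $\hat p$ gives $\psi(\cdot,\hat p)\ge\phi_{\hat p}$. This also holds for $\hat p=p_c$, because $\psi$ is then the equilibrium curve of that load. Finally, $\phi_{\hat p}>\phi_p$ by Proposition 1.

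**Step 3: the safety rule works for every load.** For any value of $\hat p$,

$$
B>0\ \text{ and }\ s<0\quad\Longrightarrow\quad\dot B\ge0. \tag{19}
$$

Indeed, $s<0$ gives $u\in\Theta(\beta-x)$, and (16) applies as follows.

- If $y\ge y_c$ and $\sigma\ge0$, then $\dot B\ge0$ for every $u$.
- If $y\ge y_c$ and $\sigma<0$, then $x<x_e\le\beta$. Thus $u=1$ and $\dot B=0$.
- If $y<y_c$, then $x>\phi(y)>\phi(y_c)>\beta(y)$. Thus $u=0$ and $\dot B>0$.

Suppose now that $B(t_0)>0$, and that $\psi-\phi\ge\delta>0$ along the solution on $[t_0,t_1]$. Then $B<\delta$ implies $s<0$. By (19),

$$
B(t)\ge\min\{B(t_0),\delta\}\qquad\text{on }[t_0,t_1]. \tag{20}
$$

**Step 4: bounds.** We claim that $x,y\le N$ for some $N$, throughout the interval of existence. The bound is uniform for $p$ in a compact set not containing $p_c$, for initial states in a compact subset of $\mathbb R^3_{>0}$, and for $\gamma$ bounded away from zero.

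After a uniform time $t_0$, the estimate $\hat p$ stays in a fixed compact set, away from $0$ and $p_c$, and on the same side of $p_c$ as $p$. Before $t_0$, the inequalities $\dot x\le1$ and $\dot y\le x$ suffice. For $t\ge t_0$ there are two cases.

*Case $p<p_c$.* By (15) and (9), $\dot W>0$ requires $p<x\le\min\{\beta,\psi\}$. Since $\alpha$ is negative and bounded away from zero, $\psi\to0$ uniformly as $y\to\infty$. These inequalities therefore confine $y$, and then $x$, to a bounded set. So $W$ does not increase when it is large.

*Case $p>p_c$.* By (9), $u<1$ requires $\beta\le x\le\psi$. This bounds $y$, because $\alpha<1$ and $\beta\ge y^{3/2}$. If in addition $S$ is large, then $x$ is large. Hence $y$ is so small that $z\le p$, and

$$y\sigma\le\hat p-p+y(z-p)\le\hat p-p.$$

Thus $\dot S\le|\hat p-p|$ whenever $S$ is large. The integral of this bound is at most $|\hat p(0)-p|/\gamma$, so $S$ is bounded. The claim follows.

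As long as $B\ge0$, the inequality $\phi>p/y$ on $(0,y_c)$ also gives $y\ge\min\{y_c,p/N\}$. Thus $y$ stays in a compact interval $Y\subset(0,\infty)$. Moreover, $\dot x=1$ whenever $x<\min\{\beta,\psi\}$, so $x$ stays away from zero.

**Step 5: local stability.** This step treats (12) together with (9), which is labeled $\varepsilon=0$. Put

$$\nu=\operatorname{sign}(p_c-p),\qquad e=H-H(x_\star,y_\star),\qquad \tilde p=\hat p-p.$$

Since $A-D\neq0$ at $y_\star$, the variables $(e,s,\tilde p)$ are local coordinates. On $s=\tilde p=0$ we have $\sigma=z-p$. Hence, at the equilibrium,

$$
\frac{\partial\sigma}{\partial e}=\frac{\alpha p}{y_\star(A-D)}<0.
$$

Write $\dot s=F+G\,(u-u_\star)$ with $F$ and $G$ smooth. At the equilibrium, $F=0$ and $G=A-D$. On a small neighborhood there are therefore constants $a,g,M>0$ such that

$$
e\dot e\le-ae^2+M|e|(|s|+|\tilde p|),\qquad |F|\le M(|e|+|s|+|\tilde p|),\qquad \nu G\ge g.
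$$

Shrink the neighborhood so that $\beta-x$ and $p_c-\hat p$ have sign $\nu$ and are bounded away from zero. Let $\rho>0$ be small and $\varepsilon\le\rho$. Then $(u_s,u_o)=(1,0)$ if $\nu=1$, and $(u_s,u_o)=(0,1)$ if $\nu=-1$. It follows that $u=h(u_\star-\nu s/\varepsilon)$ for $\varepsilon>0$, and $u\in\Theta(-\nu s)$ for $\varepsilon=0$.

For $|s|\le\rho\min\{u_\star,1-u_\star\}$, both laws satisfy

$$sG\,(u-u_\star)\le-gs^2/\rho.$$

Hence $V=\frac12(e^2+s^2+K\tilde p^2)$ obeys

$$
\dot V\le-ae^2-\frac g\rho s^2-K\gamma\tilde p^2+M|e|(|s|+|\tilde p|)+M|s|(|e|+|s|+|\tilde p|).
$$

For large $K$ and small $\rho$, the right-hand side is negative definite. This proves (a). The resulting ball of attraction does not depend on $\varepsilon\in[0,\rho]$. Its radius and $\rho$ can be chosen locally uniformly in $p\ne p_c$.

**Step 6: convergence.** Suppose that $B>0$ throughout a maximal solution. By Step 4 and (F1), the solution is defined for all $t\ge0$. Since $\hat p\to p$, (18) gives $\psi-\phi\ge\delta>0$ on $Y$ for all large $t$. By (20), $B$ stays away from zero. The $\omega$-limit set $\Omega$ is therefore a compact subset of $\{B>0,\ \hat p=p\}$.

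By Step 5, it suffices to show that $\Omega$ contains the equilibrium. Take a point that maximizes $H$ on $\Omega$, and a solution in $\Omega$ through it, as in (F2). At this point $\sigma=\dot H=0$. Also $y\ne y_c$, because $B>0$.

Suppose that $y\notin J$. Then $s=p-z<0$ and $x\ne\beta$. Near the point, $u=1$ if $y>y_c$ and $u=0$ if $y<y_c$. In both cases,

$$
\ddot H=\big(u-(1-u)y\big)\Big(1-\frac{p^2}{y^3}\Big)>0
$$

at the point, which contradicts maximality. So $y\in J$. If $y=y_\star$, the point is the equilibrium. Otherwise $s=p-z>0$, and the solution evolves as follows while $s>0$.

- If $p<p_c$, then $u=0$, $\dot y>z>0$ and $\dot x\le-y_\star$.
- If $p>p_c$, then $u=1$, $\dot y<0$ and $\dot x=1$.

In either case $y$ remains in $J$. Since $\Omega$ is compact, the solution reaches the arc $T=\{s=0,\ y\in J\}$ in finite time.

If $p<p_c$, then $x\le x_e<\beta$ on $T$. If $p>p_c$, then $x>\phi>\beta$ on $T$. So $u\in\Theta(-\nu s)$ near $T$, and (17) gives $s\dot s\le0$ there. The solution therefore stays on $s=0$, where $\dot H=\sigma$ becomes

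$$
\dot y=\frac{z-p}{A-D}.
$$

This scalar equation is smooth near $J$, and its right-hand side has the sign of $y_\star-y$ on $J$. Thus $y\to y_\star$. Since $\Omega$ is closed, it contains the equilibrium. This proves (b).

**Step 7: initialization.** If $\hat p(0)\ge p$, then $\hat p(t)\ge p$ for all $t$. At a first zero of $B$, (18) would give $s<0$. By (19), $B$ would then be nondecreasing just before that time, which is impossible. This proves (c).

A point with $B>0$ has either $y\ge y_c$, so that $p\le y^{3/2}$, or $y<y_c$, so that $p<xy$. In normalized variables, (10) is $\hat p(0)=\max\{xy,y^{3/2}\}$. It therefore gives $\hat p(0)\ge p$ on $\mathcal R_P$. Part (d) follows from (c) and Proposition 1(b). ∎

### D. Proof of Proposition 3

Necessity in (a) is Proposition 1(b). For the other claims, Proposition 2(b) shows that it suffices to exclude a first time $t_1>0$ at which $B=0$. Suppose that such a time exists, and take $\gamma\ge1$. All constants below are independent of $\gamma$ and uniform over the data considered.

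By Step 4 of Appendix C, $x\le N$ and $y\in Y$ on $[0,t_1]$. Thus $\dot x$ and $\dot y$ are uniformly bounded there. Let $\bar p$ bound all the loads and initial estimates. By (18) and compactness, there is $\eta>0$ such that

$$\psi(y,\hat p)>\phi_p(y)\qquad\text{for } y\in Y,\quad p-\eta\le\hat p\le\bar p.$$

By (19), $s(t_1)\ge0$, that is, $\psi\le\phi$ at $t_1$. Therefore $\hat p(t_1)<p-\eta$, and the estimator equation gives

$$
t_1\le\frac1\gamma\ln\frac{\bar p}{\eta},\qquad \dot{\hat p}\ge\gamma\eta\ \text{ on }[0,t_1].
$$

In case (b), it follows that $B(0)=O(1/\gamma)$. This is impossible for large $\gamma$, because $B(0)$ has a positive minimum on $\mathcal K$.

In case (a), $s(0)=0$ and $y=y_\star+O(1/\gamma)$ on $[0,t_1]$. At $y_\star$ we have $\partial\psi/\partial\hat p=1+1/y_\star$. For large $\gamma$, it follows that $\partial\psi/\partial\hat p\ge1$ along the solution on $[0,t_1]$. For some constant $M$,

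$$
\dot s=\dot x-\partial_y\psi\,\dot y-\partial_{\hat p}\psi\,\dot{\hat p}\le M-\gamma\eta<0.
$$

Hence $s(t_1)<0$, a contradiction. ∎

### E. Proof of Proposition 4

(a) Step 5 of Appendix C and compactness give local exponential stability. They also give a radius $r>0$ such that the $r$-ball around each equilibrium is attracted to it, for all small $\varepsilon$ and all loads occurring in $\mathcal K$.

Suppose that convergence fails for some $\varepsilon_n\to0$ and data in $\mathcal K$. After passing to a subsequence, the data converge in $\mathcal K$. Treat $p$ as a constant state. Along any convergent sequence of states, the limit points of $u_s$, $u_o$ and $\theta$ in (12) belong to the corresponding sets in (9).

By (F3), a subsequence of the solutions converges to a solution under (9). That solution converges to its equilibrium, so it is within $r/2$ of it at some finite time. For large $n$, the $n$th solution is then within $r$ of its own equilibrium at that time. It therefore converges, a contradiction.

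The last assertion follows from Proposition 2(d) and the continuity of (10).

(b) The initial input $u_0=\kappa(i,v,\chi_0(i,v))$ is a continuous function of the initial state. Consider its value at the boundary point with $y=y_c$.

- If $u_0<1$ there, choose a nearby boundary point with $y>y_c$. At that point $u_0<1$ and $\sigma<0$.
- If $u_0=1$ there, choose a nearby boundary point with $y<y_c$. At that point $u_0>0$ and $\zeta<p$.

In both cases (16) gives $\dot B<0$. By continuity, there are $c,\tau>0$ such that $\dot B\le-c$ on $[0,\tau]$ for all sufficiently close initial states. Those with $0<B(0)<c\tau$ leave $\mathcal R_P$. ∎

### F. Proof of Proposition 5

Let $\bar x$, $\underline y$, $y_0$ and $\phi^\circ$ be the normalized $I_M$, $V_m$, $v_0$ and $\Phi_P^\circ$. Put

$$B^\circ=x-\phi^\circ(y),\qquad \mathcal G=\mathcal X\cap\{B^\circ>0\}.$$

Since $y_0<y_\star$, the operating point is interior to $\mathcal G$.

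*Necessity.* If $y_0=y_c$, Proposition 1 applies. Otherwise $\dot B^\circ=(1-u)y\sigma/p$ everywhere. For $y\ge y_0$ we have $\phi^\circ\le x_e$, and so $\sigma\le B^\circ$. The set $\mathcal X$ has points with $y<y_0$ only if $x_e(y_0)=\bar x$. At those points $\sigma<0$ and $B^\circ<0$. Thus

$$\dot B^\circ\le(y/p)\max\{B^\circ,0\}\qquad\text{on }\mathcal X,$$

and $B^\circ\le0$ persists as long as the state remains in $\mathcal X$.

The same observation shows that $y\ge y_0$ on $\mathcal G$ when $y_0>y_c$.

*Sufficiency.* For $t>0$ we have $p\le\hat p<p_c$, and (13) differs from (9) only by forcing $u=0$ beyond the limits. We check that Appendix C applies with $B^\circ$ in place of $B$.

1. *The limits are not crossed from $\mathcal G$.* For $x>\bar x$, $u=0$ and $\dot x<0$. A point of $\mathcal G$ with $y=\underline y$ has $x>p/y$. Just below it, $u=0$ and $\dot y>0$.

2. *Inequality (18) holds for $\phi^\circ$ on the range of $y$ in $\mathcal G$, for $p\le\hat p\le p_c$.* Only the case $y_0>y_c$ is new. On $[y_0,y_\star]$ we have $\psi\ge x_e\ge\phi^\circ$. The first inequality is strict at $y_0$, and the second is strict beyond $y_0$. For $y\ge y_\star$, we have $\partial_y\psi\ge-y/\hat p\ge-y/p=(\phi^\circ)'$. The first of these inequalities follows from Step 1 applied to the load $\hat p$, or directly if $\hat p=p_c$.

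3. *Implication (19) holds on $\mathcal G$.* Suppose $y\ge y_0$ and $\sigma<0$. Then $\phi^\circ<x<x_e$ forces $y>y_0\ge\underline y$ and $x<x_e(y_0)\le\bar x$. Neither limit acts, so $u=1$ when $s<0$. The case $\sigma\geq 0$ is unchanged. The case $y<y_0$ occurs only if $y_0=y_c$, and then $u=0$ as before.

4. *Steps 4 and 5 apply.* It remains true that $u>0$ requires $x\le\min\{\beta,\psi\}$. A point of $\mathcal G$ with small $x$ has $y>\underline y$, so $u=1$ there. The limits do not act near the equilibrium.

5. *Step 6 applies.* A point of $\mathcal G$ with $\sigma=0$ has either $y>y_0$, where the limits do not act, or $y<y_c$, where $u=0$ under both laws. Both laws give $u=0$ when $s>0$. On $T$ we have $y\ge y_\star$ and $x\le x_\star$, so the limits do not act near $T$.

By items 1–4 and (20), a solution starting in $\mathcal G$ remains in a compact subset of $\mathcal G$. By item 5, it converges to the equilibrium. ∎
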